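# Weighted First Order Model Counting with Unbounded Counting over Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in many statistical relational models amounts to Weighted First Order Model Counting (WFOMC). Malhotra and Serafini proved that WFOMC takes polynomial time for the two-variable logic with counting, C², together with an axiom that makes one relation a Directed Acyclic Graph (DAG). In their theorem and its successors, an element can count other elements only up to a constant or modulo a constant. We extend the theorem to arbitrary numerical conditions and weights, including majorities and thresholds that grow with the domain. We also determine exactly where such counting can be allowed. A *pattern* specifies which sorts of elements may count which parents, children and non-neighbours. WFOMC takes polynomial time if the pattern satisfies a simple condition that we call one-sidedness, and it is #P₁-hard for every other pattern. With unbounded counting over parents, it remains polynomial when the sentence can also refer to the compelled edges of the DAG. In contrast, access to the ancestor relation makes it #P₁-hard.

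## 1 Introduction

Statistical relational models, such as Markov logic networks [Richardson and Domingos, 2006], describe probability distributions over the finite interpretations of a first-order language. Their partition functions and marginals are instances of WFOMC. For a sentence $\Phi$, a weight function $\mathrm w$ and a domain of size $n$, the task is to compute

$$\mathrm{WFOMC}(\Phi,n)=\sum_{\omega\models\Phi}\mathrm w(\omega).$$

A logic is *domain-liftable* if this takes time polynomial in $n$ for each of its sentences. The two-variable fragment is domain-liftable [Van den Broeck et al., 2014], and so is C² [Kuželka, 2021]. Three variables suffice for #P₁-hardness [Beame et al., 2015].

Malhotra and Serafini [2023] showed that C² stays domain-liftable with the axiom $Acyclic(R)$. Other work covers linear orders [Tóth and Kuželka, 2023], connectedness and forests [Malhotra et al., 2025], and axioms obtained from graph polynomials [Kuang et al., 2024]. A linear order can be combined with an independent successor relation, but two acyclic relations are #P₁-hard [Kuang et al., 2025; Tóth et al., 2026]. Sun et al. [2026] add modulo counting quantifiers to C².

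In all these results, the numbers inside the quantifiers are fixed. Yet models of acyclic data often aggregate over unboundedly many neighbours, as in relational logistic regression [Kazemi et al., 2014]. Cardinality constraints do not express this, since they restrict a total and not the count at each element. Our results answer questions such as the following in polynomial time:

> *In how many citation networks on $n$ papers does every paper have at most $\sqrt n$ references, take at least half of them from its own field, and receive at most two citations?*

We prove three things.

1. **A dichotomy for unbounded counting** (Theorems 4 and 5). C² with a DAG axiom remains domain-liftable after we add arbitrary, nested numerical conditions and weights that follow a one-sided pattern. Every other pattern is #P₁-hard, even with plain thresholds. The empty pattern already contains the theorem of Malhotra and Serafini.
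2. **Compelled edges are tractable** (Theorem 6). An edge is compelled if it has the same direction in all Markov equivalent DAGs. A predicate for these edges can be added together with unbounded counting over parents.
3. **Ancestors are hard** (Theorem 7). Malhotra and Serafini proposed ancestry constraints as future work. They are #P₁-hard even when two directed paths cover the DAG.

The closest precedent for unbounded counting is the polynomial-time treatment of DAGs whose weight is a product of functions of the in-degrees [Talvitie et al., 2019]. That setting has no logical constraints, and all counts point in one direction. Our results strengthen the DAG theorem. They do not subsume the results on other axioms cited above.

## 2 Background

We fix notation and collect the known results that we use.

### 2.1 Basic Notation

Let $[n]=\{1,\dots,n\}$ and $0^0=1$. Bold letters denote vectors, $\mathbf e_j$ is a unit vector, and inequalities between vectors are componentwise. We write

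$$|\mathbf c|=\sum_i c_i,\qquad \mathbf c!=\prod_i c_i!,\qquad \binom{\mathbf m}{\mathbf c}=\prod_i\binom{m_i}{c_i},\qquad \mathbf z^{\mathbf c}=\prod_i z_i^{c_i}.$$

The coefficient of $\mathbf z^{\mathbf c}$ in $f$ is $[\mathbf z^{\mathbf c}]f$. We put $\mathbf c(i,i)=\binom{c_i}2$, and $\mathbf c(i,j)=c_ic_j$ for $i\ne j$.

### 2.2 Logic, Types and Tables

Predicates are unary or binary, equality is available, and the domain is $[n]$. The logic $\mathrm C^2_{\rm mod}$ has two variables $x,y$ and the quantifiers "at least $k$" and "$k$ modulo $q$", for fixed $k$ and $q$. A *cardinality constraint* is a condition on the numbers $|P|$ of true atoms of the predicates. By naming a formula with a fresh predicate, we can also constrain the number of tuples that satisfy it.

Weights are symmetric: $\mathrm w(\omega)$ has a factor $w(P)$ for each true atom of $P$ and a factor $\bar w(P)$ for each false one. The sentence is always fixed. The input consists of $n$ in unary, the rational weights, and any numerical data, such as the table of a cardinality constraint. Running times count bit operations. A problem is *#P₁-hard* if, with it as an oracle, every #P function on unary inputs is computable in polynomial time.

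A *1-type* assigns truth values to the atoms in $x$ alone. A *2-table* assigns truth values to the atoms that contain both $x$ and $y$, with $x\neq y$. Let $w_i$ and $v_l$ be the products of the literal weights in the 1-type $i$ and the 2-table $l$. An interpretation consists of a 1-type $\tau(a)$ for each element $a$ and a 2-table for each pair. The *type vector* $\langle X\rangle$ of a set $X$ lists how many of its elements have each 1-type.

### 2.3 WFOMC in C²

We need the elimination of quantifiers of Van den Broeck et al. [2014] and Kuželka [2021] in a form that tolerates an arbitrary extra factor. We prove this form, including modulo quantifiers.

**Theorem 1.** *For each $\mathrm C^2_{\rm mod}$ sentence $\Phi$ there is a quantifier-free $\phi(x,y)$ over a larger vocabulary with the following property. Let $\Gamma$ be a cardinality constraint, and let $G$ be any function of the interpretation of the original vocabulary. Then $\sum_{\omega\models\Phi\wedge\Gamma}\mathrm w(\omega)G(\omega)$ is computable in polynomial time from polynomially many sums*

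$$\sum_{\omega\models\forall xy.\phi}\mathrm w'(\omega)G(\omega).$$

*The weights $\mathrm w'$ are symmetric, have polynomial bit length, and lie in a fixed cyclotomic field. Conjuncts of $\Phi$ of the form $\forall xy.\psi$, with $\psi$ quantifier-free, are retained.*

*Proof.* Name subformulas, from the inside out, by fresh predicates of weights $(1,1)$. This leaves a universal sentence and definitions $\forall x.\,P(x)\leftrightarrow \mathsf Qy.B(x,y)$. Every model of $\Phi$ has exactly one expansion that satisfies them.

Consider one definition and an element $a$ with $d$ outgoing $B$-edges. By the inclusion-exclusion formula for surjections from $[d]$ to $[j]$,

$$\sigma_j=\frac1{j!\,t^j}\sum_{h=0}^j(-1)^{j-h}\binom jh(ht)^d$$

equals $0$ if $d<j$, equals $1$ if $d=j$, and is a multiple of $t^{d-j}$ if $d>j$. If $\mathsf Q$ is "at least $k$", put $\theta=1-\sum_{j<k}\sigma_j$. If $\mathsf Q$ is "$k$ modulo $q$", put $\theta=q^{-1}\sum_{h=0}^{q-1}\zeta^{h(d-k)}$, where $\zeta$ is a primitive $q$th root of unity. In both cases $\theta$ is a polynomial in $t$ whose constant term is the truth value of $\mathsf Qy.B(a,y)$.

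Replace the definition by a factor at each $a$, namely $\theta$ if $P(a)$ holds and $1-\theta$ otherwise. Also multiply the positive weight of each original predicate by its own indeterminate. The total is a polynomial of degree $O(n^2)$ in a fixed number of variables. The required sum is obtained by setting $t=0$ and adding the coefficients allowed by $\Gamma$. So it suffices to evaluate the polynomial on a grid of positive integers and interpolate.

For a fixed $t\ne0$, each factor has the form $\sum_h\gamma_h\lambda_h^d$ with a fixed number of terms, where $\gamma_h$ depends on $P(a)$. Let $a$ choose one term, using fresh unary predicates of weights $(\gamma_h,1)$, one for each $h$ and each truth value of $P(a)$. Let a fresh binary predicate of weights $(\lambda_h,1)$ hold on $(a,b)$ exactly when $a$ chose $h$ and $B(a,b)$ holds. All these conditions are universal. ∎

### 2.4 Counting Directed Acyclic Graphs

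A *layering* of a set is an ordered partition $\mathcal L=(L_1,\dots,L_h)$ into nonempty layers. Its sign is $\operatorname{sgn}\mathcal L=\prod_i(-1)^{|L_i|-1}$. A digraph *respects* $\mathcal L$ if every edge goes from a lower layer to a strictly higher one.

The next identity is a case of the reciprocity theorem of Stanley [1970]. It is also the recurrence of Robinson [1973] unrolled. Kuang et al. [2024] applied this reciprocity to WFOMC.

**Proposition 1.** *The sum of $\operatorname{sgn}\mathcal L$ over the layerings respected by a digraph is $1$ if the digraph is acyclic, and $0$ otherwise.*

*Proof.* A digraph with a cycle respects no layering. In a nonempty DAG, $L_1$ is any nonempty set of sources, and the other layers form a respected layering of the rest. By induction the sum is $\sum_{L_1}(-1)^{|L_1|-1}=1$. ∎

### 2.5 Tilings

Our lower bounds start from the following problem.

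**Theorem 2** [Kuang et al., 2025, Lemma 3.2]. *There are a finite set of tiles, horizontal and vertical compatibility relations, and tiles $\mathsf t_1,\dots,\mathsf t_4$ for which this problem is #P₁-hard: given positive $k,k'$ in unary, count the tilings of the square of side $m=k+k'+2$ whose first row is $\mathsf t_1\mathsf t_2\mathsf t_3^{k}\mathsf t_4^{k'}$.*

### 2.6 Compelled Edges

A *v-structure* is a pair of edges $a\to b\leftarrow c$ with $a,c$ non-adjacent. Let $I$ be a set of vertices. Two DAGs are *$I$-equivalent* if they have the same adjacencies and v-structures, and agree on all edges with an end in $I$. For $I=\emptyset$ this is Markov equivalence. In general it is equivalence given observations and a separate intervention on each vertex of $I$ [Hauser and Bühlmann, 2012, Theorem 10]. An edge of a DAG is *compelled* if it belongs to every $I$-equivalent DAG.

Let $D$ be a DAG and $E$ a set of its edges. Draw the edges in $E$ as *arrows* $a\to b$, and the other edges as undirected *lines* $a-b$. A *block* is a connected component of the graph of lines, possibly a single vertex.

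**Theorem 3** [Andersson et al., 1997; Hauser and Bühlmann, 2012, Proposition 16 and Theorem 18]. *The set $E$ is the set of compelled edges of $D$ if and only if all the following hold.*

1. *No cycle contains an arrow and traverses all its arrows forwards.*
2. *The $D$-parents of each vertex within its own block form a clique.*
3. *There is no induced subgraph $a\to b-c$.*
4. *No line has an end in $I$.*
5. *Every arrow $a\to b$ with $a,b\notin I$ occurs in one of these configurations:*
   - *(a) $c\to a\to b$, with $c,b$ non-adjacent;*
   - *(b) $a\to b\leftarrow c$, with $a,c$ non-adjacent;*
   - *(c) $a\to c\to b$;*
   - *(d) $a-c\to b$ and $a-c'\to b$, with $c,c'$ distinct and non-adjacent.*

## 3 WFOMC with DAG Axiom and Unbounded Counting

We first define the logic and reduce it to a normal form. We then factorise the sum for a fixed layering, and add up the layerings by dynamic programming. Finally, we show that every pattern not covered by the algorithm is hard.

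In a DAG $R$, an element $y\neq x$ has exactly one of three *positions* relative to $x$. It is a parent, a child or a non-neighbour:

$$\mathsf{pa}:R(y,x),\qquad \mathsf{ch}:R(x,y),\qquad \mathsf{na}:x\ne y\wedge\neg R(x,y)\wedge\neg R(y,x).$$

**Definition 1.** Fix unary predicates $S_1,\dots,S_\kappa$, called *sorts*, which are required to partition the domain. A *pattern* $\Pi$ assigns a set $\Pi(\alpha,\beta)\subseteq\{\mathsf{pa},\mathsf{ch},\mathsf{na}\}$ to each ordered pair of sorts. The quantifier-free formula $sees(x,y)$ states that the position of $y$ relative to $x$ lies in $\Pi(\alpha,\beta)$, where $\alpha$ and $\beta$ are the sorts of $x$ and $y$.

**Definition 2.** The logic $\mathrm C^2[\Pi]$ extends $\mathrm C^2_{\rm mod}$ by two rules. They can be nested freely and used with $x$ and $y$ exchanged.

- If $\psi(x,y)$ is a formula, then $\#y.\psi$ is a *term* in $x$. Its value at $a$ is the number of $b$ with $sees(a,b)\wedge\psi(a,b)$.
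- If $\eta_1,\dots,\eta_h$ are terms in $x$, then $\mathcal N(\eta_1,\dots,\eta_h)$ is a formula, called a *numerical atom*. The relation $\mathcal N\subseteq\{0,\dots,n\}^h$ is given in the input as a table.

A sentence may also carry a fixed list of *local weights*. Each consists of a formula $\chi(x)$, terms $\eta_1,\dots,\eta_h$, and an input table $f:\{0,\dots,n\}^h\to\mathbb Q$. It multiplies the weight of a model by $f(\eta_1(a),\dots,\eta_h(a))$ for every $a$ that satisfies $\chi$.

The tables have polynomial size. Thus any condition or weight computable from $n$ and the counts in time polynomial in $n$ is allowed. The pattern restricts only the terms. Ordinary quantifiers still range over the whole domain.

**Definition 3.** A pattern is *one-sided* if for all sorts $\alpha,\beta$, including $\alpha=\beta$, one of the following holds:

- $\Pi(\alpha,\beta)=\emptyset$ or $\Pi(\beta,\alpha)=\emptyset$;
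- $\Pi(\alpha,\beta)=\Pi(\beta,\alpha)=\{\mathsf{pa}\}$;
- $\Pi(\alpha,\beta)=\Pi(\beta,\alpha)=\{\mathsf{ch}\}$.

**Example 1.** With one sort, the one-sided patterns are $\emptyset$, $\{\mathsf{pa}\}$ and $\{\mathsf{ch}\}$. Write $\mathrm C^2[\mathsf{pa}]$ for the logic of the second. It expresses the question in the introduction, if the references of a paper are its parents and there is a fixed number of fields.

**Example 2.** Consider a workflow made of tasks and files. Let tasks count files in all three positions, let tasks count their parent tasks, and let files count their child files. This pattern is one-sided. We can require that each task has equally many input and output files, and use an ordinary quantifier to give each file at most one producer.

In Example 2, deleting either the sources or the sinks changes counts at the remaining elements. So the recursion of Malhotra and Serafini, which passes to a smaller instance of the same sentence, does not apply. We instead keep the whole domain in view at every step.

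**Proposition 2.** *Let $\Phi\in\mathrm C^2[\Pi]$, possibly with cardinality constraints and local weights, and let $Ax$ be an axiom that implies $Acyclic(R)$. Then $\mathrm{WFOMC}(\Phi\wedge Ax,n)$ reduces in polynomial time to sums of the form*

$$\sum_{\omega\models\forall xy.\phi\,\wedge Ax}\mathrm w(\omega)\prod_{a\in[n]}F_{\tau(a)}(\mathbf d(a)).\tag{1}$$

*Here $\phi$ is fixed and quantifier-free, and the $F_i$ are tables. The vector $\mathbf d(a)$ lists the out-degrees of $a$ in fixed predicates $B_1,\dots,B_\nu$. The sentence $\forall xy.\phi$ implies that the sorts partition the domain and that $B_e(x,y)\to sees(x,y)$ for every $e$.*

*Proof.* Work from the inside out. For each term $\#y.\psi$, define a fresh predicate $B_e(x,y)$ by $sees(x,y)\wedge\psi(x,y)$, and add the conjunct $\forall xy.\,B_e(x,y)\to sees(x,y)$. Replace each numerical atom by a fresh unary predicate. Name each formula $\chi$ of a local weight by a fresh unary predicate too. All new predicates have weights $(1,1)$, and the resulting sentence is in $\mathrm C^2_{\rm mod}$.

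It remains to check that the new predicates agree with the numerical atoms, and to apply the local weights. At an element $a$, both depend only on $\tau(a)$ and $\mathbf d(a)$, so together they form one factor $F_{\tau(a)}(\mathbf d(a))$. Apply Theorem 1, taking for $G$ the product of these factors times the indicator of $Ax$. ∎

From now on, $1,\dots,u$ are the 1-types that satisfy $\phi(x,x)\wedge\neg R(x,x)$. No other 1-type occurs in (1).

Fix the 1-types of all elements and a layering. For distinct $a,b$, let $\delta\in\{-,0,+\}$ record whether $b$ lies below $a$, in the same layer, or above $a$. If $R$ respects the layering, the position of $b$ relative to $a$ lies in

$$O^-=\{\mathsf{pa},\mathsf{na}\},\qquad O^0=\{\mathsf{na}\},\qquad O^+=\{\mathsf{ch},\mathsf{na}\},$$

respectively. Say that $a$ *watches* $b$ if $O^\delta$ meets $\Pi(\alpha,\beta)$, where $\alpha,\beta$ are the sorts of $a,b$. This depends only on $\delta$ and the 1-types $i,j$ of $a,b$. Let $o^\delta_{ij}\in\{0,1\}$ be its truth value.

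**Proposition 3.** *If $\Pi$ is one-sided, no two elements watch each other.*

*Proof.* Otherwise $\Pi(\alpha,\beta)$ and $\Pi(\beta,\alpha)$ are both nonempty. If both are $\{\mathsf{pa}\}$, each element lies strictly below the other. If both are $\{\mathsf{ch}\}$, each lies strictly above the other. Neither is possible. ∎

For variables $\mathbf z=(z_1,\dots,z_\nu)$, define

$$r^\delta_{ij}(\mathbf z)=\sum_l v_l\prod_{e:\ l\models B_e(x,y)}z_e .$$

The sum is over the 2-tables $l$ that satisfy $\phi(x,y)\wedge\phi(y,x)$ when $x,y$ have types $i,j$. We allow $R(x,y)$ only if $\delta=+$, and $R(y,x)$ only if $\delta=-$.

Put $\bar r^\delta_{ij}=r^\delta_{ij}(\mathbf 1)$ if $o^\delta_{ij}=o^{-\delta}_{ji}=0$, and $\bar r^\delta_{ij}=1$ otherwise. For type vectors $\mathbf p,\mathbf c,\mathbf q$, define

$$g_i(\mathbf p,\mathbf c,\mathbf q)=w_i\sum_{\mathbf d}F_i(\mathbf d)\,[\mathbf z^{\mathbf d}]\prod_j (r^-_{ij})^{o^-_{ij}p_j}\,(r^0_{ij})^{o^0_{ij}c_j}\,(r^+_{ij})^{o^+_{ij}q_j},\tag{2}$$

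$$\Lambda(\mathbf p,\mathbf c,\mathbf q)=\prod_i g_i(\mathbf p,\mathbf c,\mathbf q)^{c_i}\prod_{i,j}(\bar r^-_{ij})^{c_ip_j}\prod_{i\le j}(\bar r^0_{ij})^{\mathbf c(i,j)}.\tag{3}$$

**Proposition 4.** *Let $\Pi$ be one-sided. Fix $\tau$ and a layering $\mathcal L$. Sum the summand of (1) over the models of $\forall xy.\phi$ that have 1-types $\tau$ and in which $R$ respects $\mathcal L$. The result is*

$$\prod_{L\in\mathcal L}\Lambda(\mathbf p_L,\langle L\rangle,\mathbf q_L),$$

*where $\mathbf p_L$ and $\mathbf q_L$ are the type vectors of the elements below and above $L$.*

*Proof.* Such a model is an independent choice of a permitted 2-table for each pair. If $B_e(a,b)$ holds, then $sees(a,b)$ holds, so $a$ watches $b$. Hence $\mathbf d(a)$ depends only on the tables of the pairs $\{a,b\}$ in which $a$ watches $b$. By Proposition 3, these sets of pairs are disjoint for different $a$. The sum therefore has one factor for each element, and one for each pair in which neither element watches the other.

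Let $a\in L$ have type $i$. The product of polynomials in (2) enumerates the tables of the pairs watched by $a$, and its exponent records $\mathbf d(a)$. It does not pair $a$ with itself, because one-sidedness gives $o^0_{ii}=0$. So the factor of $a$ is $g_i(\mathbf p_L,\langle L\rangle,\mathbf q_L)$.

Assign each unwatched pair to the highest layer that it meets. The pairs assigned to $L$ give the last two products in (3). ∎

For each $\mathbf k$ with $|\mathbf k|=n$, put $Z_{\mathbf k}(\mathbf 0)=1$. For $\mathbf 0\ne\mathbf m\le\mathbf k$, put

$$Z_{\mathbf k}(\mathbf m)=\sum_{\mathbf 0\ne\mathbf c\le\mathbf m}(-1)^{|\mathbf c|-1}\binom{\mathbf m}{\mathbf c}\,\Lambda(\mathbf m-\mathbf c,\mathbf c,\mathbf k-\mathbf m)\,Z_{\mathbf k}(\mathbf m-\mathbf c).\tag{4}$$

**Proposition 5.** *If $\Pi$ is one-sided and $Ax=Acyclic(R)$, then (1) equals $\sum_{|\mathbf k|=n}\frac{n!}{\mathbf k!}Z_{\mathbf k}(\mathbf k)$.*

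*Proof.* There are $n!/\mathbf k!$ assignments $\tau$ with type vector $\mathbf k$. Fix one. Replace the indicator of acyclicity by the sum in Proposition 1, and exchange the sums. By Proposition 4, the contribution of $\tau$ is

$$\sum_{\mathcal L}\prod_{L\in\mathcal L}(-1)^{|L|-1}\Lambda\big(\mathbf p_L,\langle L\rangle,\mathbf k-\mathbf p_L-\langle L\rangle\big).$$

Keep $\mathbf k$ fixed, and consider the same expression for the layerings of a subset with type vector $\mathbf m$. Its top layer can be chosen with type vector $\mathbf c$ in $\binom{\mathbf m}{\mathbf c}$ ways. Hence the expression satisfies (4), and equals $Z_{\mathbf k}(\mathbf m)$ by induction. ∎

**Algorithm 1** (evaluation of (1)).

1. Compute $\Lambda(\mathbf p,\mathbf c,\mathbf q)$ by (2) and (3) whenever $|\mathbf p+\mathbf c+\mathbf q|=n$.
2. For each $\mathbf k$ with $|\mathbf k|=n$, compute $Z_{\mathbf k}(\mathbf m)$ by (4), in order of increasing $|\mathbf m|$.
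3. Return $\sum_{\mathbf k}\frac{n!}{\mathbf k!}Z_{\mathbf k}(\mathbf k)$.

There are $O(n^{3u})$ triples of vectors. Each use of (2) multiplies at most $n$ polynomials of bounded degree in $\nu$ variables. The algorithm thus performs $n^{O(u+\nu)}$ arithmetic operations.

The values of $\Lambda$ have polynomial bit length, and so does a common denominator for all of them. Each $Z_{\mathbf k}(\mathbf m)$ is a signed sum of at most $n^n$ products of at most $n$ such values. So all numbers have polynomial bit length. With Proposition 2, this proves our main result.

**Theorem 4.** *Let $\Pi$ be one-sided, and let $\Phi$ be a $\mathrm C^2[\Pi]$ sentence, possibly with cardinality constraints and local weights. Then $\mathrm{WFOMC}(\Phi\wedge Acyclic(R),n)$ is computable in time polynomial in $n$ and the bit length of the weights and tables.*

In particular, the exponent does not depend on the thresholds used in numerical atoms.

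### 3.1 Patterns That Are Not One-Sided

We now show that Theorem 4 covers every tractable pattern, unless all #P₁ functions are computable in polynomial time. All weights in this subsection are $1$.

Let $m$ be as in Theorem 2 and put $N=m^2$. A *frame* is a fixed sentence, together with a domain size $n=O(N)$ and numerical data computable from $m$ in polynomial time. Its models must be exactly the $n!$ labellings of one structure with these features:

- disjoint unary predicates $A=\{a_1,\dots,a_N\}$ and $B=\{b_1,\dots,b_N\}$;
- $R(a_s,a_t)$ holds exactly when $s<t$;
- binary predicates $M=\{(a_t,b_t):t\le N\}$ and $V=\{(a_s,b_{s+m}):s\le N-m\}$.

Whenever $R$ linearly orders a set, we can define an initial or final segment of any prescribed length. It suffices to take a fresh predicate, close it downwards or upwards within the set, and fix its cardinality.

**Proposition 6.** *Any frame can be extended by a fixed C² sentence and cardinality constraints so that it has $n!$ models for each tiling counted in Theorem 2.*

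*Proof.* Number the cells of the square row by row, and let $a_t$ and $b_t$ both represent cell $t$. Give each element of $A\cup B$ one tile, with equal tiles across $M$. Prescribe the first row using initial segments of $A$.

As in Tóth and Kuželka [2023], define the successor relation of $A$. It is the unique subset of $R\cap A^2$ with $N-1$ edges and all in- and out-degrees at most one.

Let a predicate $Last$ hold at $a_m$, fail at $a_1,\dots,a_{m-1}$, and agree across both $M$ and $V$. It then marks exactly the last column. Require horizontal compatibility on successor edges that start outside $Last$, and vertical compatibility on $V$. Make all new predicates false outside $A\cup B$.

For each labelling of the frame, the expansions satisfying these conditions correspond bijectively to the tilings. ∎

**Theorem 5.** *If $\Pi$ is not one-sided, there is a $\mathrm C^2[\Pi]$ sentence $\Phi$ with cardinality constraints such that counting the models of $\Phi\wedge Acyclic(R)$ is #P₁-hard. It has only two numerical atoms, each comparing one term with an input threshold.*

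*Proof.* There are $\rho\in\Pi(\alpha,\beta)$ and $\rho'\in\Pi(\beta,\alpha)$ such that $(\rho,\rho')$ is neither $(\mathsf{pa},\mathsf{pa})$ nor $(\mathsf{ch},\mathsf{ch})$. We may exchange $\alpha$ and $\beta$. We may also reverse $R$ throughout, which exchanges $\mathsf{pa}$ and $\mathsf{ch}$ and preserves model counts. So we can assume that

$$(\rho,\rho')\in\{(\mathsf{ch},\mathsf{pa}),\ (\mathsf{na},\mathsf{na}),\ (\mathsf{na},\mathsf{pa})\}.$$

We construct a frame with $n=3N$. Partition the domain into sets $A,B,C$ of size $N$. Give $A$ the sort $\alpha$, and give $B\cup C$ the sort $\beta$. The two sorts may coincide.

*Step 1: ordering the pairs.* Require any two elements of $A$ to be adjacent, and no two elements of $B\cup C$ to be adjacent. By acyclicity, $R$ orders $A$ as $a_1,\dots,a_N$. Require $M\subseteq R$ to be a perfect matching from $A$ to $B$. Require the $R$-edges from $C$ to $A$ to form a perfect matching. Use these matchings to name the elements so that $c_t\to a_t\to b_t$.

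An edge $b_t\to a_s$ with $s\le t$ would close a cycle, as would an edge $a_s\to c_t$ with $t\le s$. Require exactly $\binom N2$ edges from $B$ to $A$, and exactly $\binom N2$ from $A$ to $C$. Then

$$b_t\to a_s\iff t<s,\qquad\qquad a_s\to c_t\iff s<t.$$

Call $(a_s,b_t)$ *free* if $s<t$. Within $A\times B$, the free pairs are defined by $\neg M(x,y)\wedge\neg R(y,x)$. Only the edges $a_s\to b_t$ on free pairs remain undetermined. Any choice of them is acyclic, with topological order $c_1,a_1,b_1,c_2,a_2,b_2,\dots$

*Step 2: forcing a band.* Let $W$ be a set of free pairs with $|W|=\sum_{t=1}^N\min(t-1,m)$. Suppose that we can express:

$$\text{every element of }A\cup B\text{ lies in at most }m\text{ pairs of }W.\tag{5}$$

Since $b_t$ lies in $t-1$ free pairs, it must then lie in exactly $\min(t-1,m)$ pairs of $W$. We claim that

$$W=\{(a_s,b_t):0<t-s\le m\}.$$

Use induction on $t$. For $t\le m+1$, all free pairs at $b_t$ belong to $W$. For larger $t$, each $a_s$ with $s<t-m$ is already paired with $b_{s+1},\dots,b_{s+m}$. So the $m$ partners of $b_t$ must be $a_{t-m},\dots,a_{t-1}$. Conversely, this set $W$ satisfies both requirements.

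*Step 3: expressing (5).* There are three cases.

- For $(\mathsf{ch},\mathsf{pa})$, let $R$ agree with $W$ on the free pairs. The two ends of each pair in $W$ see each other, so two threshold atoms express (5).
- For $(\mathsf{na},\mathsf{na})$, let $R$ be false on all free pairs. Again the two ends of each pair in $W$ see each other.
- For $(\mathsf{na},\mathsf{pa})$, let $R$ agree with $W$ on the free pairs. Each $b_t$ sees its partners. If $a_s$ has $d$ partners, it has $N-s-d$ non-neighbours in $B$ and $s-1$ in $C$, and it sees them all. Thus $d\le m$ holds exactly when $a_s$ has at least $N-1-m$ non-neighbours in $B\cup C$.

*Step 4: extracting $V$.* Require $V\subseteq W$ to be a perfect matching from $\{a_1,\dots,a_{N-m}\}$ to $\{b_{m+1},\dots,b_N\}$. The second set is the image under $M$ of a final segment of $A$, so it is definable. The index differences along $V$ sum to $m(N-m)$, and each is at most $m$. Hence each equals $m$.

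All predicates are now determined by the naming of the elements. We have a frame, and Proposition 6 completes the proof. ∎

## 4 WFOMC with Relations Derived from the DAG

Malhotra and Serafini added predicates for sources and sinks, which can be defined with two variables. We consider two relations that depend on the DAG globally.

### 4.1 Compelled Edges

**Definition 4.** The axiom $Acyclic(R,E,I)$ states that $R$ is a DAG and that $E$ is its set of compelled edges with respect to the unary predicate $I$.

A *block DAG* is a partition of a set in which each part $B$ has a parent set $P(B)$ of vertices outside $B$. The digraph on the parts, with an arc from $A$ to $B$ when $A$ meets $P(B)$, must be acyclic. We write $P(v)=P(B)$ for $v\in B$.

A *perfect DAG* is a weakly connected DAG in which the parent set $Q(v)$ of every vertex is a clique. Suppose that each block of a block DAG carries a perfect DAG. We say that $B$ *hangs from* $A$ if both avoid $I$ and

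$$P(B)=P(A)\cup K\quad\text{for a nonempty clique }K\subseteq A.$$

This is the condition for a legal merging in Studený [2004]. The next proposition adapts his criterion to interventions.

**Proposition 7.** *The pairs $(D,E)$ satisfying conditions 1–3 of Theorem 3 correspond bijectively to block DAGs with a perfect DAG on each block. Given conditions 1–4, condition 5 holds if and only if no block hangs from another. A block hangs from at most one block.*

*Proof.* Suppose that $a\to b-c$. Condition 3 makes $a$ and $c$ adjacent, and condition 1 forces $a\to c$. So all vertices of a block $B$ receive arrows from the same set $P(B)$. Condition 1 makes this a block DAG, and condition 2 makes the DAG on each block perfect. Conversely, take the edges of the perfect DAGs as lines, and add all arrows from $P(B)$ to $B$. This gives a DAG satisfying conditions 1–3.

Let $B$ hang from $A$ through $K$, and take $a\in K$ and $b\in B$. Configuration (a) fails because $P(A)\subseteq P(B)$. Every $c\in P(B)\setminus\{a\}$ has $c\to a$ or $c-a$, so (b) and (c) fail. Configuration (d) fails because $K$ is a clique. Thus $a\to b$ violates condition 5.

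Conversely, let $a\to b$ violate condition 5, with $a\in A$ and $b\in B$. By condition 4, both blocks avoid $I$. Put $K=P(B)\cap A$. Since (a) fails, every $c\in P(A)$ is adjacent to $b$, and condition 1 gives $c\in P(B)$. Since (b) and (c) fail, every $c\in P(B)\setminus\{a\}$ has $c\to a$ or $c-a$. Hence $P(B)=P(A)\cup K$, and $a$ is adjacent to the rest of $K$. Since (d) fails, $K$ is a clique.

Finally, if $B$ hung from distinct blocks $A$ and $A'$, then $A$ would meet $P(A')$ and $A'$ would meet $P(A)$. This contradicts acyclicity. ∎

We also need the usual elimination tree of a perfect DAG.

**Proposition 8.** *Perfect DAGs on a set correspond bijectively to rooted trees on that set with sets $Q(v)$ such that $Q(\mathrm{root})=\emptyset$ and*

$$v\in Q(v')\subseteq Q(v)\cup\{v\}\quad\text{for every tree child }v'\text{ of }v.$$

*The nonempty cliques are the sets $K$ with $v\in K\subseteq Q(v)\cup\{v\}$ for some $v$, and this $v$ is unique.*

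*Proof.* The condition on $K$ says that $K$ is a clique whose last vertex in the DAG is $v$. This proves the second statement.

Attach each $v'$ with $Q(v')\ne\emptyset$ to the last vertex of $Q(v')$. This gives a forest with the stated inclusions. By induction on depth, $Q(v)$ consists of forest ancestors of $v$. No edge joins two trees, so there is only one tree.

Conversely, start from such a tree, and draw edges from $Q(v)$ to $v$. By induction, $Q(v)$ is a clique of proper tree ancestors of $v$. For a non-root $v$, its last vertex is the tree parent of $v$. So we obtain a perfect DAG from which the tree is recovered. ∎

Now suppose that numbers $h_j(\mathbf q,\mathbf p)$ are given. Fix a set with 1-types $\tau$ and type vector $\mathbf k$. The 1-types determine $I$. Define

$$Y(\mathbf k)=\sum_D\prod_v h_{\tau(v)}\big(\langle Q(v)\rangle,\langle P(v)\rangle\big).$$

Here $D$ ranges over all DAGs on the set, $P(v)$ is the set of parents of $v$ along compelled edges, and $Q(v)$ is the set of its other parents.

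Let $J$ be the set of 1-types containing $\neg I(x)$. Define power series in $\mathbf X=(X_1,\dots,X_u)$, without constant terms, by

$$T_{\mathbf q,\mathbf p}=\sum_{j\in J}h_j(\mathbf q,\mathbf p)\,X_j\exp\Bigg(\sum_{\mathbf c\le\mathbf q}\binom{\mathbf q}{\mathbf c}\big(T_{\mathbf c+\mathbf e_j,\,\mathbf p}-T_{\mathbf 0,\,\mathbf p+\mathbf c+\mathbf e_j}\big)\Bigg),\tag{6}$$

$$U_{\mathbf m}=\sum_{\mathbf p\le\mathbf m}\binom{\mathbf m}{\mathbf p}\Big(T_{\mathbf 0,\mathbf p}+\sum_{j\notin J}h_j(\mathbf 0,\mathbf p)X_j\Big).\tag{7}$$

Because of the factor $X_j$, equation (6) determines each coefficient from coefficients of smaller degree.

**Proposition 9.** *We have $Y(\mathbf 0)=1$ and, for $\mathbf k\ne\mathbf 0$,*

$$Y(\mathbf k)=\sum_{\mathbf 0\ne\mathbf c\le\mathbf k}\binom{\mathbf k}{\mathbf c}\,Y(\mathbf k-\mathbf c)\;\mathbf c!\,[\mathbf X^{\mathbf c}]\big(1-\exp(-U_{\mathbf k-\mathbf c})\big).\tag{8}$$

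*Proof.* *Step 1: inclusion-exclusion on hanging blocks.* By Theorem 3 and Proposition 7, we may sum over the structures satisfying conditions 1–4, each with a set $H$ of hanging blocks and the sign $(-1)^{|H|}$. Link each block in $H$ to the unique block from which it hangs. This gives a forest of blocks. Call its trees *clusters*.

Let a cluster have vertex set $W$ and root block $A_0$. All its blocks are reachable from $A_0$, so $P(A_0)$ avoids $W$. By induction on depth, each of its blocks $B$ satisfies $P(B)\setminus W=P(A_0)$. Put $P(W)=P(A_0)$. The clusters form a block DAG, because an arc between two clusters gives a directed path between their root blocks. A cluster that meets $I$ is a single vertex.

Conversely, take any block DAG whose parts meeting $I$ are singletons. Independently on each part $W$, choose:

- a partition into blocks, arranged in a rooted tree;
- a perfect DAG on each block;
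- for each non-root block, a nonempty clique in its parent block.

Give the root block the parent set $P(W)$. Give a block with tree parent $A$ and clique $K$ the parent set $P(A)\cup K$. The result is acyclic: order the parts topologically, and the blocks within a part by depth. It satisfies condition 4. Each non-root block hangs from its tree parent, and from no other block by Proposition 7. Taking the non-root blocks as $H$ therefore inverts the construction.

*Step 2: counting one cluster.* By Proposition 8, a cluster avoiding $I$ can be described by one rooted tree on its vertices. Each tree child $v'$ of a vertex $v$ carries a set $K$ with $v\in K\subseteq Q(v)\cup\{v\}$, and is of one of two kinds.

- It lies in the block of $v$. Then $Q(v')=K$ and $P(v')=P(v)$.
- It is the root of a block in $H$ that hangs through $K$. Then $Q(v')=\emptyset$ and $P(v')=P(v)\cup K$, and it contributes the sign $-1$.

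If $v$ has type $j$ and $\langle Q(v)\rangle=\mathbf q$, there are $\binom{\mathbf q}{\mathbf c}$ choices of $K$ with type vector $\mathbf c+\mathbf e_j$. The subtrees at the children form an unordered set and are otherwise independent. By the exponential formula, $T_{\mathbf q,\mathbf p}$ is the exponential generating function of the subtrees whose top vertex has given sets $Q,P$ with type vectors $\mathbf q,\mathbf p$.

Adding the singletons in $I$ and summing over parent sets gives (7). Thus $U_{\mathbf m}$ enumerates one cluster whose parent set is any subset of a given set with type vector $\mathbf m$.

*Step 3: inclusion-exclusion on sinks.* Every nonempty block DAG of clusters has a sink. So we may select a nonempty set of $\ell$ sink clusters, with sign $(-1)^{\ell-1}$, without changing the sum. Let their union have type vector $\mathbf c$. It can be chosen in $\binom{\mathbf k}{\mathbf c}$ ways. The remaining vertices carry an arbitrary block DAG of clusters, and contribute $Y(\mathbf k-\mathbf c)$. The selected clusters choose their parents among those vertices independently. They are enumerated by

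$$\sum_{\ell\ge1}(-1)^{\ell-1}\,U_{\mathbf k-\mathbf c}^{\,\ell}/\ell!=1-\exp(-U_{\mathbf k-\mathbf c}).$$

This proves (8). ∎

**Example 3.** Take one type, $I=\emptyset$ and $h(q,p)=y^q$. Then $y$ marks the edges that are not compelled, and (8) gives $Y(3)=4+6y+9y^2+6y^3$. The coefficients add up to the 25 DAGs on three vertices. The case $y=0$ was enumerated by Steinsky [2003].

**Theorem 6.** *Let $\Phi$ be a $\mathrm C^2[\mathsf{pa}]$ sentence, possibly with cardinality constraints and local weights, in which $R$, $E$ and $I$ may all occur. Then $\mathrm{WFOMC}(\Phi\wedge Acyclic(R,E,I),n)$ is computable in polynomial time.*

*Proof.* By Proposition 2, it suffices to compute (1). We may add $E(x,y)\to R(x,y)$ to $\phi$. A non-adjacent pair with types $i,j$ contributes $r_{ij}=r^0_{ij}(\mathbf 1)$. Let $r^Q_{ji}(\mathbf z)$ be the part of $r^-_{ji}(\mathbf z)$ coming from tables with $R(y,x)\wedge\neg E(y,x)$. Let $r^P_{ji}(\mathbf z)$ be the part coming from tables with $E(y,x)$.

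Assume first that no $r_{ij}$ is zero. For $|\mathbf q|+|\mathbf p|<n$, put

$$h_j(\mathbf q,\mathbf p)=w_j\sum_{\mathbf d}F_j(\mathbf d)\,[\mathbf z^{\mathbf d}]\prod_i\big(r^Q_{ji}(\mathbf z)/r_{ji}\big)^{q_i}\big(r^P_{ji}(\mathbf z)/r_{ji}\big)^{p_i},$$

and let all other values be zero. Once the 1-types and the DAG are fixed, $E$ is determined, and the remaining choices of tables are independent. Each $\mathbf d(v)$ depends only on the pairs that join $v$ to its parents. Factoring out $r_{ij}$ from every pair shows that (1) equals

$$\sum_{|\mathbf k|=n}\frac{n!}{\mathbf k!}\,Y(\mathbf k)\prod_{i\le j}r_{ij}^{\mathbf k(i,j)}.$$

If some $r_{ij}$ vanishes, give every non-adjacent pair the weight $r_{ij}+t$ instead. The sum becomes a polynomial in $t$ of degree at most $\binom n2$. Evaluate it at enough small positive integers where no $r_{ij}+t$ vanishes, and interpolate at $t=0$.

To apply (8), we need $T_{\mathbf q,\mathbf p}$ only up to degree $n-|\mathbf q|-|\mathbf p|$. This range is closed under (6), where the degree drops by at least one and $|\mathbf q|+|\mathbf p|$ grows by at most one. So $n^{O(u+\nu)}$ arithmetic operations suffice.

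For the bit length, bring the polynomially many values $h_j(\mathbf q,\mathbf p)$ to a common denominator. Each $Y(\mathbf k)$ is a signed sum of $2^{O(n^2)}$ products of at most $n$ of them. The same holds for each coefficient $\mathbf c!\,[\mathbf X^{\mathbf c}]$ of the series and powers used. All these numbers have polynomial bit length. ∎

### 4.2 Ancestors

**Definition 5.** The axiom $Ancestor(R,Anc)$ states that $R$ is a DAG and that $Anc$ is its transitive closure.

**Theorem 7.** *There is a C² sentence $\Phi$ with cardinality constraints such that counting the models of $\Phi\wedge Ancestor(R,Anc)$ is #P₁-hard. In every model, two directed paths cover all vertices.*

*Proof.* We construct a frame with $n=2N$. Partition the domain into sets $A$ and $B$ of size $N$, and require any two elements of the same set to be adjacent. Then $R$ orders them as $a_1,\dots,a_N$ and $b_1,\dots,b_N$. Require also that:

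- the edges from $B$ to $A$ form a perfect matching, whose converse is $M$;
- the edges from $A$ to $B$ form a perfect matching $V$ from the first $N-m$ elements of $A$ to the last $N-m$ elements of $B$;
- $|Anc\cap(B\times A)|=\binom{N+1}2$ and $|Anc\cap(A\times B)|=\binom{N-m+1}2$.

The descendants of $b_t$ in $A$ form a final segment that contains the $M$-partners of $b_t,\dots,b_N$. There are therefore at least $N-t+1$ of them. The first cardinality constraint forces equality for every $t$. So the partners of $b_t,\dots,b_N$ form the set $\{a_t,\dots,a_N\}$ for every $t$, and $M$ pairs $a_t$ with $b_t$.

Similarly, for $s\le N-m$, the element $a_s$ has at least $N-m-s+1$ descendants in $B$. The second constraint forces equality, so $V$ pairs $a_s$ with $b_{s+m}$.

Conversely, these edges are acyclic, with topological order $b_1,a_1,b_2,a_2,\dots$ Along a path the index never decreases, and it grows by $m$ on each step from $A$ to $B$. Thus $b_t$ reaches $a_s$ exactly when $s\ge t$, and $a_s$ reaches $b_t$ exactly when $t\ge s+m$. Both cardinality constraints hold. We have a frame, and Proposition 6 applies. ∎

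## Conclusion

The domain-liftability of C² with a DAG axiom extends to arbitrary numerical conditions and weights under every one-sided pattern, and every other pattern is #P₁-hard. Compelled edges can be added to counting over parents, whereas the ancestor relation is hard already for C² with cardinality constraints. We leave open which other patterns can be combined with compelled edges, and how far the exponents of our algorithms can be reduced.
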